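# The Minimax Regret of Safe Adaptive Control for Constrained Linear Quadratic Regulators: Optimal Dependence on the Horizon and Both Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning to control an unknown linear system with $n$ states, $m$ inputs, quadratic costs, bounded disturbances, and hard constraints on the states and actions. Li, Das, Shamma and Li obtained regret of order $T^{2/3}$ against the best safe linear controller. We show that, for $n\ge 8$ and $T$ above a polynomial in $n$ and $m$, the minimax regret is
$$\tilde\Theta\big(\min(n,m)\,(n+m\sqrt n)\,\sqrt T\big).$$
The upper bound is attained by a polynomial-time algorithm on one trajectory, under weaker assumptions than theirs. It does not depend on the number of constraints. The lower bound covers every learner, linear or not, whose probability of violating a constraint is at most $T^{-4}$. The rate exceeds that of unconstrained LQR by a factor of order $\sqrt n+\min(n,m)$.

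## 1 Introduction

The cost of learning an *unconstrained* linear quadratic regulator (LQR) is well understood: the optimal regret is $\tilde\Theta(m\sqrt{nT})$ (Simchowitz and Foster, 2020). Much less is known when the trajectory must stay safe during learning. A basic model is
$$x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad D_xx_t\le d_x,\quad D_uu_t\le d_u,\tag{1}$$
with unknown $(A_*,B_*)$, bounded $w_t$, and $k_x+k_u$ constraints. For this model, Theorem 4 of Li et al. (2021b) gives constraint satisfaction with high probability and regret
$$\tilde O\big((n^2m^2+n^{2.5}m^{1.5})\sqrt{mn+k_x+k_u}\;T^{2/3}\big).$$
That paper leaves lower bounds open. Here we determine the optimal dependence on $T$, $n$ and $m$ together.

**Our contributions.** First, we give a safe algorithm with regret $\tilde O(\min(n,m)(n+m\sqrt n)\sqrt T)$, plus a term independent of $T$. For $m=n$, this replaces $n^5T^{2/3}$ by $n^{2.5}\sqrt T$. The algorithm needs neither the horizon nor the disturbance covariance. It measures how model error affects the policy currently in use, which requires no excitation. A rough model is then used only to evaluate *changes* to that policy.

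Second, we prove a lower bound that matches up to logarithms. Its two terms have different causes. One is the cost of certifying the $\ell_1$ norm of a row of $A_*$. The other is the cost of learning which inputs counteract a worst-case disturbance.

**Related work.** *Learning-based constrained LQR.* Dean et al. (2019) give offline guarantees under hard constraints. Schiffer and Janson (2025) obtain $\tilde O(\sqrt T)$ regret for $n=m=1$, against the stronger benchmark of truncated linear controllers. Hutchinson et al. (2026) obtain $\tilde O(\sqrt T)$ regret in any dimension for Gaussian noise and per-stage chance constraints, with a polynomial dimension factor. Saligrama (2026) proves linear lower bounds when safe experiments carry too little information. None of these works identifies the optimal dependence on the dimensions.

*Policy parametrization.* We use system level synthesis (Wang et al., 2019) in its robust and time-varying forms (Matni et al., 2017; Ho and Doyle, 2019). Treating model error as an enlarged disturbance follows Dean et al. (2019). Slow policy transitions come from Li et al. (2021a), and alternating exploration with pure exploitation from Li et al. (2021b). Mixing with a strictly safe policy is standard; see Hutchinson et al. (2026).

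*Estimation at two accuracies.* Simchowitz and Foster (2020) exploit the fact that closed-loop directions are learned faster than others. Correcting a rough model by measurements at the operating point is the idea of modifier adaptation (Marchetti et al., 2009).

*Lower bound techniques.* We use moment matching for $\ell_1$-norm estimation (Lepski et al., 1999; Cai and Low, 2011) and an Assouad-type argument, as in Simchowitz and Foster (2020).

**Notations.** Let $\Lambda=\min(n,m)$. For a matrix, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ denote the largest $\ell_1$ and $\ell_2$ norm of a row. A sequence $X=(X[1],X[2],\dots)$ of matrices with $n$ columns is identified with one wide matrix, padded with zeros when needed. We write $\|X\|_{\rm s}=\sum_k\|X[k]\|_2$ and $(X*Y)[k]=\sum_{i+j=k}X[i]Y[j]$. We set $\operatorname{sign}(0)=1$.

## 2 Problem formulation

Consider (1) with $x_0=0$ and, after rescaling, $w_t\in\mathbb W=[-1,1]^n$. Write $z=(x,u)$, $\theta=(A,B)$ and $\theta z=Ax+Bu$. The stage cost is $l(z)=z^\top\mathbf Qz$, where $\mathbf Q=\operatorname{diag}(Q,R)\succ0$. The sets $\mathbb X=\{x:D_xx\le d_x\}$ and $\mathbb U=\{u:D_uu\le d_u\}$ are bounded, and $z_{\max}$ is the largest Euclidean norm on $\mathbb X\times\mathbb U$.

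**Regret and benchmark.** We use the benchmark of Li et al. (2021b). For $\kappa\ge1$ and $\gamma\in(0,1)$, call $A$ *$(\kappa,\gamma)$-stable* if $\|A^t\|_2\le\kappa(1-\gamma)^t$ for all $t\ge0$. Let $\mathcal K$ consist of the gains $K$ such that $\|K\|_2\le\kappa$, $A_*-B_*K$ is $(\kappa,\gamma)$-stable, and $u_t=-Kx_t$ meets the constraints for every disturbance sequence in $\mathbb W$. With $J(K)$ the long-run average expected cost, define
$$J^*=J(K^*)=\min_{K\in\mathcal K}J(K),\qquad \mathrm{Regret}(T)=\sum_{t=0}^{T-1}l(z_t)-TJ^*.$$

**Assumptions.** We impose four conditions.

**Assumption 1.** A known ball $\Theta_{\rm ini}=\{\theta:\|\theta-\hat\theta_{\rm ini}\|_F\le r_{\rm ini}\}$ contains $\theta_*$. For each $(A,B)$ in it, $A$ is $(\kappa,\gamma)$-stable and $\|B\|_2\le\kappa_B$.

**Assumption 2.** Some $K_F\in\mathcal K$, not necessarily known, meets all state constraints with slack $\epsilon_{F,x}>0$ and all action constraints with slack $\epsilon_{F,u}>0$, for every disturbance sequence.

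**Assumption 3.** The $w_t$ are i.i.d. with mean zero and covariance $\Sigma$, where $0\prec\underline\sigma I\preceq\Sigma\preceq\bar\sigma I$.

**Assumption 4.** $\|D_x\|_\infty\kappa z_{\max}r_{\rm ini}/\gamma\le\epsilon_{F,x}/4$.

The hypotheses of Theorem 4 in Li et al. (2021b) imply all four. Their anti-concentration and sub-Gaussian conditions give Assumption 3. Their bound on $r_{\rm ini}$ is smaller than ours by a factor of at least $\sqrt{mn}$.

The *problem constants* are $\kappa,\gamma,\kappa_B,\underline\sigma,\bar\sigma,\epsilon_{F,x},\epsilon_{F,u}$, the extreme eigenvalues of $\mathbf Q$, and upper bounds on the $\|\cdot\|_\infty$ norms of $D_x,D_u,d_x,d_u$. They are known. The symbols $C$ and $O(\cdot)$ depend only on them, and not on $n,m,k_x,k_u$ or $z_{\max}$. Two derived constants are
$$\epsilon=\frac12\min\Big(\frac{\epsilon_{F,x}}{\|d_x\|_\infty},\frac{\epsilon_{F,u}}{\|d_u\|_\infty}\Big),\qquad\bar\kappa=\frac{\kappa+\kappa^2}{\gamma}+\frac{\kappa^3\kappa_B}{\gamma^2}.$$
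Assumption 2 at $t=0$ gives $d_x\ge\epsilon_{F,x}$ and $d_u\ge\epsilon_{F,u}$ entrywise. Dividing each constraint by its right-hand side, we write the constraints as $c_j^\top z\le1$.

## 3 Preliminaries

### 3.1 Responses and Their Defects

A *response* of length $H$ is a sequence $\Phi$ of blocks $\Phi[k]=\binom{\Phi^x[k]}{\Phi^u[k]}\in\mathbb R^{(n+m)\times n}$, $1\le k\le H$, with $\Phi^x[1]=I$. Running $\Phi_t$ at stage $t$ with excitation $\eta_t$ means
$$\hat w_{t-1}=x_t-\sum_{k\ge2}\Phi_t^x[k]\hat w_{t-k},\qquad u_t=\sum_{k\ge1}\Phi_t^u[k]\hat w_{t-k}+\eta_t.\tag{2}$$
Let $S\Phi=(\Phi^x[2],\dots,\Phi^x[H],0)$. The *defect* under model $\theta$ is the linear map $\mathcal D_\theta(\Phi)=\theta\Phi-S\Phi$. We abbreviate $\mathcal D=\mathcal D_{\theta_*}$. With $\xi_t=(\hat w_{t-1},\dots,\hat w_{t-H})$, equations (1) and (2) give
$$z_t=\Phi_t\xi_t+(0,\eta_t),\qquad\hat w_t=w_t+B_*\eta_t+E_t\xi_t,\qquad E_t=\mathcal D(\Phi_t)+S(\Phi_t-\Phi_{t+1}).\tag{3}$$

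### 3.2 Safety and Cost of a Response

Safety is governed by the convex functions
$$g(\Phi)=\max_j\|c_j^\top\Phi\|_1,\qquad G(\Phi)=g(\Phi)+\|\mathcal D(\Phi)\|_\infty.$$
For the cost, let $\langle X,Y\rangle_V=\sum_k\operatorname{tr}(X[k]^\top\mathbf QY[k]V)$. Suppose $\|\mathcal D(\Phi)\|_{\rm s}<1$. By (3), the closed-loop impulse response of a fixed $\Phi$ is the summable solution of $\bar\Phi=\Phi+\bar\Phi*\mathcal D(\Phi)$. Its average cost is $J(\Phi)=\langle\bar\Phi,\bar\Phi\rangle_\Sigma$.

## 4 Safe Adaptive Control Algorithm

Fix $p\in(0,1/2)$ and an integer $C_0$ that is large enough in terms of the problem constants. Episode $e$ uses
$$\begin{gathered}T_e=2^e,\quad H_e=C_0\big(e+\lceil\log_2\tfrac{n+m}p\rceil\big),\quad N_e=\lceil\Lambda\sqrt{nT_e}\rceil,\quad L_e=\lceil\sqrt{T_e}\rceil,\\ r_e=\frac{H_e^2\sqrt m}{(\Lambda^2nT_e)^{1/4}},\qquad\delta_e=H_e\sqrt n\,r_e,\qquad\tau_e=\frac{H_e^2n}{\sqrt{T_e}}.\end{gathered}\tag{4}$$
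The first episode $e_0$ is the least $e\ge40$ with
$$\tau_e\le r_e,\qquad nH_e^2\delta_e\le1,\qquad\Lambda^2n\le T_e.\tag{5}$$
Since $H_{e+1}/H_e\le41/40$, these conditions persist for $e\ge e_0$, and $r_e,\delta_e,\tau_e$ decrease. Also, $T_{e_0}$ is at most polynomial in $n,m,\log(1/p)$.

> **Algorithm 1.** Run `Initialize` (Appendix G) to obtain $\Psi^{(e_0)}=\Phi^{(e_0)}$ and the memory for (2). For $e=e_0,e_0+1,\dots$:
>
> 1. If $e>e_0$, form the estimates (6) from episode $e-1$, solve (9), and transit from $\Phi^{(e-1)}$ to $\Psi^{(e)}$.
> 2. *Exploration.* Run $\Psi^{(e)}$ for $N_e$ stages, with independent $\eta_t$ uniform on $\{\pm1/H_e\}^m$.
> 3. Run $\Psi^{(e)}$ for $2H_e$ idle stages, then transit to $\Phi^{(e)}$.
> 4. *Exploitation.* Run $\Phi^{(e)}$ for $T_e+H_e$ stages.
>
> In Steps 1, 3 and 4, $\eta_t=0$. A transit from $\Phi$ to $\Phi'$ runs $\Phi+\frac i{L_e}(\Phi'-\Phi)$ for $i=0,\dots,L_e-1$.

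A transit starts at the old response, so the last $\hat w_t$ of an episode is available before the next update. As a safeguard, the algorithm plays zero forever if a step is undefined, or if a proposed action leaves $\mathbb U$ or has Euclidean norm above $2\bar\kappa\sqrt n+\sqrt m$.

**(i) Estimates.** In episode $e$, let $\mathcal I$ be the exploration stages and $\mathcal J$ the last $T_e$ exploitation stages. With $\Gamma=T_e^{-1}\sum_{\mathcal J}\xi_t\xi_t^\top$, set
$$\begin{gathered}\hat{\mathcal D}=\Big(\frac1{T_e}\sum_{\mathcal J}\hat w_t\xi_t^\top\Big)\Gamma^{-1},\qquad\hat\Sigma=\frac1{T_e}\sum_{\mathcal J}\hat w_t\hat w_t^\top,\\ \hat B=\frac{H_e^2}{N_e}\sum_{\mathcal I}\hat w_t\eta_t^\top,\qquad\hat A=\hat{\mathcal D}[1]+\Phi^{(e),x}[2]-\hat B\Phi^{(e),u}[1].\end{gathered}\tag{6}$$

**(ii) Policy update.** At the start of episode $e>e_0$, write $\Phi^-=\Phi^{(e-1)}$ and $\hat\theta=(\hat A,\hat B)$. Define
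$$U(\Phi)=g(\Phi)+\|\hat{\mathcal D}+\mathcal D_{\hat\theta}(\Phi-\Phi^-)\|_\infty+\tau_e+\delta_e\|\Phi-\Phi^-\|_F,\tag{7}$$
$$\hat F(\Phi)=\langle\Phi,\Phi\rangle_{\hat\Sigma}+2\langle\Phi^-,\Phi^-*\mathcal D_{\hat\theta}(\Phi)\rangle_{\hat\Sigma}.\tag{8}$$
Let $\mathcal P$ be the set of responses of length $H_e$ with $\|\Phi\|_{\rm s}\le\bar\kappa$ and $\|\mathcal D_{\hat\theta}(\Phi)\|_{2,\infty}\le3\bar\kappa r_e$. The new policies are
$$\Phi^{(e)}=\operatorname*{arg\,min}_{\Phi\in\mathcal P:\ U(\Phi)\le1-\tau_e-8\delta_e^2}\hat F(\Phi),\qquad\Psi^{(e)}=\operatorname*{arg\,min}_{\Phi\in\mathcal P:\ g(\Phi)\le1-\epsilon}\hat F(\Phi).\tag{9}$$

**Discussions on the overall algorithm.** The function $U$ is an upper confidence bound on $G$. Its rough radius $\delta_e$ multiplies only the distance from the previous policy. The linear term in $\hat F$ accounts for the first-order effect of the defect on the cost. All programs are convex, with semidefinite representations of size polynomial in $n,m,k_x,k_u,H_e$. We treat them as solved exactly.

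## 5 Theoretical Analysis

Under Assumptions 1–4, Theorems 1–4 hold on one common event of probability at least $1-p$.

### 5.1 Estimation Error Bound

**Theorem 1 (Estimation errors).** *The estimates used in each episode $e>e_0$ satisfy*
$$\|\hat{\mathcal D}-\mathcal D(\Phi^{(e-1)})\|_\infty\le\tau_e,\qquad\|\hat\theta-\theta_*\|_{2,\infty}\le r_e,\qquad\|\hat\Sigma-\Sigma\|_F\le\delta_e.\tag{10}$$

The first error decays as $T_e^{-1/2}$, although the model is learned only at the rate $T_e^{-1/4}$.

### 5.2 Feasibility and Constraint Satisfaction

**Theorem 2 (Feasibility).** *All programs in Algorithm 1 are feasible. For every $e\ge e_0$ and $\Phi\in\{\Phi^{(e)},\Psi^{(e)}\}$,*
$$\|\Phi\|_{\rm s}\le\bar\kappa,\quad\|\mathcal D(\Phi)\|_{2,\infty}\le4\bar\kappa r_e,\quad G(\Phi)\le1-\tau_e-8\delta_e^2,\quad g(\Psi^{(e)})\le1-\epsilon.\tag{11}$$

**Theorem 3 (Constraint satisfaction).** *We have $x_t\in\mathbb X$ and $u_t\in\mathbb U$ for all $t\ge0$, and the safeguard is never used.*

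The safeguard also keeps $u_t\in\mathbb U$ outside the common event.

### 5.3 Regret Bound

**Theorem 4 (Regret bound).** *Simultaneously for all $T\ge1$,*
$$\mathrm{Regret}(T)\le C\min(n,m)(n+m\sqrt n)\sqrt T\,\log^6\frac{(n+m)T}p+\operatorname{poly}\big(n,m,\log\tfrac1p\big).$$

**On the rate.** The proof rests on the following balance. One unit of constraint tightening costs $O(\Lambda)$ per stage. Moving a distance $\varrho$ toward the optimum requires tightening of order $\tau_e+\delta_e\varrho$, while strong convexity gains order $\varrho^2$. The net loss is therefore $O(\Lambda\tau_e+\Lambda^2\delta_e^2)$, which is quadratic in the model error. Each exploration stage costs $O(m)$, and $N_e$ balances these two costs.

### 5.4 Regret Lower Bound

Let $\mathcal C(n,m)$ be the class of instances that satisfy Assumptions 1–4 with
$$\begin{gathered}\mathbf Q=I,\quad\kappa=5,\quad\gamma=\tfrac12,\quad\kappa_B=2,\quad\underline\sigma=\tfrac14,\quad\bar\sigma=1,\quad\epsilon_{F,x}=\epsilon_{F,u}=\tfrac1{16},\\ \|D_x\|_\infty,\|D_u\|_\infty\le2,\qquad\|d_x\|_\infty,\|d_u\|_\infty\le4.\end{gathered}$$
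A *learner* is any randomized causal rule with actions in $\mathbb U$. It knows the constraints, $\Theta_{\rm ini}$, $T$ and $\Sigma$. It does not know $\theta_*$ or the disturbance law. Call it *$T$-safe* if, on every instance of the class, $x_0,\dots,x_T\in\mathbb X$ with probability at least $1-T^{-4}$.

**Theorem 5 (Lower bound).** *There are absolute constants $c,C>0$ such that the following holds for $n\ge8$, $m\ge1$ and $T\ge C(n+m)^8$. Every $T$-safe learner has, on some instance in $\mathcal C(n,m)$,*
$$\mathbb E\,\mathrm{Regret}(T)\ge c\,\frac{\min(n,m)(n+m\sqrt n)\sqrt T}{\log^{5/2}T}.$$

**Corollary 1 (Minimax regret).** *For $n\ge8$ and $T$ above a fixed polynomial in $n+m$, the minimax expected regret of $T$-safe learners on $\mathcal C(n,m)$ is $\tilde\Theta(\min(n,m)(n+m\sqrt n)\sqrt T)$.*

*Proof.* Algorithm 1 with $p=T^{-4}$ is $T$-safe. The safeguard and the stability of $A_*$ give $l(z_t)\le C(n+m)$ on every trajectory. So the failure event adds at most $C(n+m)T^{-3}$ to the expected regret. Now apply Theorems 4 and 5. ∎

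## 6 Discussions and Future Work

**Comparing with unconstrained LQR.** The ratio of our rate to $m\sqrt{nT}$ is of order $\sqrt n+\min(n,m)$. With one input, hard constraints raise the regret from $\sqrt{nT}$ to $n\sqrt T$. They leave the exponent of $T$ unchanged.

**Future work.** We have not optimized the logarithms, the additive term, or the dependence on the safety margins. The lower bound uses a polynomially small violation probability and an unknown disturbance law. It does not settle the rate for a constant violation probability or a known law. Nonlinear benchmarks are also outside the scope of this paper.

## References

- T. Cai and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
- S. Dean, S. Tu, N. Matni and B. Recht (2019). Safely learning to control the constrained linear quadratic regulator. arXiv:1809.10121.
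- D. Ho and J. Doyle (2019). Scalable robust adaptive control from the system level perspective. arXiv:1904.00077.
- S. Hutchinson, N. Jiang and M. Alizadeh (2026). Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv:2604.22158.
- O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Y. Li, S. Das and N. Li (2021a). Online optimal control with affine constraints. arXiv:2010.04891.
- Y. Li, S. Das, J. Shamma and N. Li (2021b). Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees. arXiv:2111.00411.
- A. Marchetti, B. Chachuat and D. Bonvin (2009). Modifier-adaptation methodology for real-time optimization. *Industrial & Engineering Chemistry Research*.
- N. Matni, Y.-S. Wang and J. Anderson (2017). Scalable system level synthesis for virtually localizable systems. *IEEE CDC*.
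- V. Saligrama (2026). When can safe controllers adapt? Information before commitment. arXiv:2607.16895.
- B. Schiffer and L. Janson (2025). Foundations of safe online reinforcement learning in the linear quadratic regulator: $\sqrt T$-regret. arXiv:2504.18657.
- M. Simchowitz and D. Foster (2020). Naive exploration is optimal for online LQR. arXiv:2001.09576.
- Y.-S. Wang, N. Matni and J. Doyle (2019). A system-level approach to controller synthesis. *IEEE Transactions on Automatic Control*.

# Appendices

Theorems 1–3 are proved by one induction over episodes. The hypothesis at episode $e$ is that (11) holds up to $e$, and that $\|\hat w_s\|_\infty\le1+\epsilon/4$ for all stages $s$ before the episode.

- Appendix A extends the bound on $\hat w_s$ through episode $e$.
- Appendices B and C prove (10) and (11) for episode $e+1$.
- Appendix D proves constraint satisfaction in episode $e$.
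- Appendices E and F prove Theorems 4 and 5.
- Appendix G defines `Initialize` and starts the induction.

**Conventions.** We drop the subscript $e$ except on $T_e$. Until the last step of Appendix E, $C$ does not depend on $C_0$. Since $H\ge C_0$, quantities such as $C/\sqrt H$ can be made as small as needed. By (5),
$$\tau\le r\le\delta\le\frac1{nH^2},\qquad N\le T_e,\qquad H^4\le T_e.$$

"With high probability" (w.h.p.) means that each scalar inequality fails with probability at most $2\exp(-H/2)$, given a failure-free history at the start of its phase. An episode, or the initialization, uses at most $C(n+m)^2H^2T_e$ such inequalities. For large $C_0$, their total failure probability over all episodes is at most $p$.

By the Azuma–Hoeffding inequality, a sum of $k$ martingale differences bounded by $b$ is w.h.p. at most $b\sqrt{kH}$ in absolute value. We analyze the algorithm without its safeguard, and Appendix D shows that the two versions coincide when nothing fails.

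## A Preparations

For a sequence $X$ of length $H$ and a matrix $Y$,
$$\begin{gathered}\|X\|_F,\ \|X\|_\infty\le\sqrt n\|X\|_{\rm s},\qquad\|YX\|_{2,\infty}\le\|Y\|_{2,\infty}\min(\|X\|_{\rm s},\|X\|_F),\\ \|X\|_F,\ \|X\|_\infty,\ \|X\|_{\rm s}\le\sqrt{nH}\|X\|_{2,\infty}\quad\text{if $X$ has $n$ rows.}\end{gathered}\tag{12}$$
Call a response of length at most $H$ *regular* if $\|\Phi\|_{\rm s}\le\bar\kappa$ and $\|\mathcal D(\Phi)\|_{2,\infty}\le5\bar\kappa r$. Regular responses form a convex set. By (12), they satisfy
$$\|\mathcal D(\Phi)\|_F,\ \|\mathcal D(\Phi)\|_\infty,\ \|\mathcal D(\Phi)\|_{\rm s}\le\delta,\qquad\|\bar\Phi\|_{\rm s}\le2\bar\kappa.\tag{13}$$
Since $r_{e-1}\le2^{1/4}r_e$, condition (11) makes $\Phi^{(e-1)}$ regular in episode $e$. By convexity, every $\Phi_t$ used in episode $e$ is regular and has $G(\Phi_t)\le1-\tau-8\delta^2$.

**Lemma 1 (Bounded disturbance estimates).** *W.h.p., $\|\hat w_t\|_\infty\le1+\epsilon/4\le2$ throughout the episode. No failure can occur outside exploration.*

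*Proof.* We have $\|S(\Phi_t-\Phi_{t+1})\|_\infty\le2\bar\kappa\sqrt n/L\le\tau/2$. Hence
$$\|E_t\|_\infty\le\|\mathcal D(\Phi_t)\|_\infty+\tau/2\le2\delta.\tag{14}$$
Each row of $B_*$ has Euclidean norm at most $\kappa_B$. So Hoeffding's inequality gives $\|B_*\eta_t\|_\infty\le\kappa_B/\sqrt H\le\epsilon/8$ w.h.p. Induction in (3) yields $\|\hat w_t\|_\infty\le1+\epsilon/8+4\delta\le1+\epsilon/4$. ∎

For $K\in\mathcal K$, define $\Phi^K[k]=\binom I{-K}(A_*-B_*K)^{k-1}$ for $k\le H$. Write $\Phi^*=\Phi^{K^*}$ and $\Phi^F=\Phi^{K_F}$.

**Lemma 2 (Benchmark responses).** *For $K\in\mathcal K$,*
$$\|\Phi^K\|_{\rm s}\le\bar\kappa,\quad g(\Phi^K)\le1,\quad\|\mathcal D(\Phi^K)\|_\infty\le\tau,\quad J(\Phi^K)=J(K)\le J^*+C\Lambda.$$
*Moreover, $g(\Phi^F)\le1-\epsilon$.*

*Proof.* Stability gives the norm bound. The constraints at stage $H$ give the bounds on $g$. The only nonzero block of the defect is $\mathcal D(\Phi^K)[H]=(A_*-B_*K)^H$. Its $\|\cdot\|_\infty$ norm is at most $\sqrt n\kappa(1-\gamma)^H\le\tau$. It also follows that $\bar\Phi^K$ is the full impulse response of $K$, so $J(\Phi^K)=J(K)$.

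Let $Z_K(\omega)=\sum_k\bar\Phi^K[k]e^{-i\omega k}$. Then $(e^{i\omega}I-A_*)Z_K^x-B_*Z_K^u=I$. Therefore
$$Z_K-Z_{K^*}=\binom{(e^{i\omega}I-A_*)^{-1}B_*}{I}(Z_K^u-Z_{K^*}^u)$$
has rank at most $\Lambda$. By Parseval's identity, $J(K)-J^*$ is the average over $\omega$ of $\operatorname{tr}\big((Z_K+Z_{K^*})^*\mathbf Q(Z_K-Z_{K^*})\Sigma\big)$. This matrix has rank at most $\Lambda$ and spectral norm at most $C$. ∎

## B Estimation Error Bounds

**The input matrix.** We have
$$\hat B_{ij}-B_{*,ij}=\frac{H^2}N\sum_{t\in\mathcal I}\eta_{t,j}(\hat w_{t,i}-B_{*,ij}\eta_{t,j}).$$
By (3), the factor in parentheses is independent of $\eta_{t,j}$ given the past. Clipping it to $[-3,3]$ gives martingale differences bounded by $3/H$. The clipping changes nothing on the event of Lemma 1. Thus, w.h.p.,
$$\|\hat B-B_*\|_{2,\infty}\le3H^{3/2}\sqrt{m/N}\le3r/\sqrt H.$$

**The covariances.** During exploitation, $\hat w_s=w_s+\nu_s$, where $\nu_s=\mathcal D(\Phi^{(e)})\xi_s$ is determined before $w_s$ and $\|\nu_s\|_\infty\le2\delta$.

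For a fixed lag $k\ge1$, each entry of $\hat w_s\hat w_{s-k}^\top$ is a bounded martingale difference plus a term of size at most $4\delta$. Each entry of $\hat w_s\hat w_s^\top-\Sigma$ is a bounded martingale difference plus an entry of $\nu_s\nu_s^\top$, which has size at most $4\delta^2$. Hence, w.h.p.,
$$\|\Gamma-I_H\otimes\Sigma\|_2\le CnH\big(\sqrt{H/T_e}+\delta\big)\le C/H,$$
$$\|\hat\Sigma-\Sigma\|_F\le Cn\big(\sqrt{H/T_e}+\delta^2\big)\le C\delta/H.$$
In particular, $\Gamma$ and $\hat\Sigma$ have smallest eigenvalue at least $\underline\sigma/2$.

**The defect.** We have $\hat{\mathcal D}-\mathcal D(\Phi^{(e)})=(T_e^{-1}\sum_{\mathcal J}w_t\xi_t^\top)\Gamma^{-1}$. W.h.p., each entry of the first factor is at most $2\sqrt{H/T_e}$ in absolute value. Its rows have $nH$ entries, so
$$\|\hat{\mathcal D}-\mathcal D(\Phi^{(e)})\|_{2,\infty}\le CH\sqrt{n/T_e}\le Cr/H,\qquad\|\hat{\mathcal D}-\mathcal D(\Phi^{(e)})\|_\infty\le C\tau/\sqrt H.$$

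**The state matrix.** By (6),
$$\hat A-A_*=(\hat{\mathcal D}-\mathcal D(\Phi^{(e)}))[1]-(\hat B-B_*)\Phi^{(e),u}[1].$$
Thus $\|\hat\theta-\theta_*\|_{2,\infty}\le Cr/\sqrt H$.

Each of $\tau,r,\delta$ shrinks by a factor of at most $\sqrt2$ between episodes. This proves (10) for episode $e+1$. ∎

## C Feasibility

Consider an episode in which (10) holds. The matrix inside $\|\cdot\|_\infty$ in (7) differs from $\mathcal D(\Phi)$ by $\hat{\mathcal D}-\mathcal D(\Phi^-)+(\hat\theta-\theta_*)(\Phi-\Phi^-)$. So (12) gives
$$G(\Phi)\le U(\Phi)\le G(\Phi)+2\tau+2\delta\|\Phi-\Phi^-\|_F.\tag{15}$$
Also, $\|\mathcal D_{\hat\theta}(\Phi)-\mathcal D(\Phi)\|_{2,\infty}\le\bar\kappa r$ whenever $\|\Phi\|_{\rm s}\le\bar\kappa$.

These two facts show that any solutions of (9) satisfy (11). For $\Psi^{(e)}$, we use $G(\Psi^{(e)})\le1-\epsilon+\delta\le1-\tau-8\delta^2$. By Lemma 2, $\Phi^F$ is feasible for the second program. The next lemma handles the first.

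**Lemma 3 (A feasible comparator).** *Let $\varrho=\|\Phi^*-\Phi^-\|_F$ and $\alpha=\frac2\epsilon(4\tau+8\delta^2+2\delta\varrho)$. Then $\alpha\le1/2$, and*
$$\Phi'=(1-\alpha)\big(\tfrac14\Phi^-+\tfrac34\Phi^*\big)+\alpha\Phi^F$$
*is feasible for the first program in (9). Moreover, $\|\Phi'-\Phi^-\|_F\le\varrho+2\alpha\bar\kappa\sqrt n$.*

*Proof.* Any two regular responses are within Frobenius distance $2\bar\kappa\sqrt n$. This gives the last claim. Since $\sqrt n\delta\le H^{-2}$, it also gives $\alpha\le1/2$.

By convexity, $\|\Phi'\|_{\rm s}\le\bar\kappa$. The weight of $\Phi^-$ is at most $1/4$, and the other two defects have $\|\cdot\|_{2,\infty}$ norm at most $\tau\le\bar\kappa r$. Therefore $\|\mathcal D(\Phi')\|_{2,\infty}\le(\frac54+\frac34)\bar\kappa r$, and $\Phi'\in\mathcal P$.

Finally, $G(\Phi')\le1-\alpha\epsilon+\tau$ by Lemma 2. Using (15) and $4\bar\kappa\sqrt n\delta\le\epsilon/2$,
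$$U(\Phi')\le1-\alpha\epsilon/2+3\tau+2\delta\varrho=1-\tau-8\delta^2.\qquad∎$$

## D Constraint Satisfaction

**Case 1: exploration and idle stages.** Here $\Phi_t=\Psi^{(e)}$. By (3) and Lemma 1,
$$c_j^\top z_t\le(1-\epsilon)(1+\epsilon/4)+\frac{\|D_u\|_\infty}{H\epsilon_{F,u}}\le1.$$

**Case 2: transits and exploitation.** The stages $t-2H,\dots,t$ have no excitation. They lie in this episode or in the previous exploitation phase, so (14) applies to them. First, (3) gives $\|\hat w_s\|_\infty\le1+4\delta$ at all of these stages.

Now let $t-H\le s<t$. Slow variation gives $\|\mathcal D(\Phi_s)-\mathcal D(\Phi_t)\|_\infty\le2\delta H/L\le\tau/2$. Applying (3) and (14) again,
$$\|\hat w_s\|_\infty\le1+\|E_s\|_\infty(1+4\delta)\le1+\|\mathcal D(\Phi_t)\|_\infty+\tau+8\delta^2.$$
Since $g(\Phi_t)\le1$, we conclude that
$$c_j^\top z_t\le g(\Phi_t)\|\xi_t\|_\infty\le G(\Phi_t)+\tau+8\delta^2\le1.$$

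In both cases $\|u_t\|_2\le2\bar\kappa\sqrt n+\sqrt m$, so the safeguard is not used. ∎

## E Regret Analysis

### E.1 Accuracy of the Estimated Cost

**Lemma 4.** *For every regular $\Phi$,*
$$\big|J(\Phi)-J(\Phi^-)-\hat F(\Phi)+\hat F(\Phi^-)\big|\le C\big(\delta\|\Phi-\Phi^-\|_F+\delta^2\big).$$

*Proof.* By Parseval's identity, $\langle X_0,X_1*\cdots*X_k\rangle_V$ is the average trace of a product of transfer matrices. By Hölder's inequality, it is bounded by $\|\mathbf Q\|_2$ times the Frobenius norms of *any two* of $X_0,\dots,X_k,V$, times the $\|\cdot\|_{\rm s}$ norms of the rest. Here $\|V\|_{\rm s}=\|V\|_2$. We use this rule in each step below.

Write $\mathcal D$ for $\mathcal D(\Phi)$. Using $\bar\Phi=\Phi+\bar\Phi*\mathcal D$ twice,
$$J(\Phi)=\langle\Phi,\Phi\rangle_\Sigma+2\langle\Phi,\Phi*\mathcal D\rangle_\Sigma+2\langle\Phi,\bar\Phi*\mathcal D*\mathcal D\rangle_\Sigma+\langle\bar\Phi*\mathcal D,\bar\Phi*\mathcal D\rangle_\Sigma.$$
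By (13), the last two terms are $O(\delta^2)$. With $X=\Phi-\Phi^-$,
$$\langle\Phi,\Phi*\mathcal D\rangle_\Sigma-\langle\Phi^-,\Phi^-*\mathcal D\rangle_\Sigma=\langle X,\Phi*\mathcal D\rangle_\Sigma+\langle\Phi^-,X*\mathcal D\rangle_\Sigma=O(\delta\|X\|_F).$$
Subtracting the expansion of $J(\Phi^-)$ gives
$$J(\Phi)-J(\Phi^-)=\langle\Phi+\Phi^-,X\rangle_\Sigma+2\langle\Phi^-,\Phi^-*\mathcal D_{\theta_*}(X)\rangle_\Sigma+O(\delta\|X\|_F+\delta^2).$$
If we replace $(\theta_*,\Sigma)$ by $(\hat\theta,\hat\Sigma)$, the two main terms become $\hat F(\Phi)-\hat F(\Phi^-)$. Both estimation errors have Frobenius norm at most $\delta$. So the replacement changes these terms by $O(\delta\|X\|_F)$. ∎

### E.2 Suboptimality of the Policies

Let $h_e=\max(0,J(\Phi^{(e)})-J^*)$.

**Lemma 5.** *For $e>e_0$, we have $J(\Psi^{(e)})\le J^*+C\Lambda$ and*
$$h_e\le\tfrac14h_{e-1}+C(\Lambda\tau+\Lambda^2\delta^2).$$

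*Proof.* The first claim follows from $\hat F(\Psi^{(e)})\le\hat F(\Phi^F)$, Lemmas 2 and 4, and $\sqrt n\delta\le1$.

For the second, put $f(\Phi)=\hat F(\Phi)-\hat F(\Phi^-)+J(\Phi^-)-J^*$. Its quadratic part is at least $\mu\|\cdot\|_F^2$, where $\mu=\lambda_{\min}(\mathbf Q)\underline\sigma/2$. By Lemmas 2 and 4,
$$f(\Phi^-)\le h_{e-1},\qquad f(\Phi^*)\le C(\delta\varrho+\delta^2),\qquad f(\Phi^F)\le C\Lambda.$$
For the comparator of Lemma 3, strong convexity gives
$$f(\Phi')\le\tfrac14h_{e-1}+C(\delta\varrho+\delta^2)-\tfrac{3\mu}{32}\varrho^2+C\Lambda\alpha.$$
Let $y=\|\Phi^{(e)}-\Phi'\|_F$. Optimality over a convex set gives $f(\Phi^{(e)})\le f(\Phi')-\mu y^2$. By Lemma 4,
$$\begin{aligned}J(\Phi^{(e)})-J^*&\le f(\Phi')-\mu y^2+C\delta(y+\varrho+2\alpha\bar\kappa\sqrt n)+C\delta^2\\&\le\tfrac14h_{e-1}+C\Lambda(\tau+\delta^2)+(C\delta y-\mu y^2)+\big(C\Lambda\delta\varrho-\tfrac{3\mu}{32}\varrho^2\big).\end{aligned}$$
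Maximizing over $y$ and $\varrho$ finishes the proof. ∎

### E.3 Realized Costs

**Lemma 6.** *Consider an exploration or exploitation phase that starts at $t_1$ and runs $\Phi$. W.h.p., for every $k$ up to its length,*
$$\sum_{t=t_1}^{t_1+k-1}l(z_t)\le k\big(J(\Phi)+Cm\,\mathbb I_{\rm exploration}\big)+C(n+m)H\sqrt{T_e}.$$

*Proof.* By linearity of (3),
$$z_t=z_t^0+\sum_{s=t_1}^{t-1}\bar\Phi[t-s](w_s+B_*\eta_s)+(0,\eta_t),$$
where $z_t^0$ is the response to the initial memory $\xi_{t_1}$. Since $\|\xi_{t_1}\|_\infty\le2$ and $\|\mathcal D(\Phi)\|_\infty\le1/2$,
$$\|z_t^0\|_2\le2\bar\kappa\sqrt n\,2^{-\lfloor(t-t_1)/H\rfloor},\qquad\text{so}\qquad\sum_tl(z_t^0)\le CnH.$$
The variables $w_s,\eta_s$ are independent and centered, and $\sum_k\|\bar\Phi[k]B_*\|_F^2\le Cm$. Hence the conditional mean of $l(z_t)$ is at most $l(z_t^0)+J(\Phi)+Cm\,\mathbb I_{\rm exploration}$.

For every realization, $\|z_t\|_2\le C\sqrt{n+m}$. Changing one pair $(w_s,\eta_s)$ moves the $z_t$ by a total Euclidean length of at most $C\sqrt{n+m}$. It therefore changes the cost sum by at most $C(n+m)$. McDiarmid's inequality, with $k\le2T_e$, completes the proof. ∎

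### E.4 Completing the Proof of Theorem 4

Write $\mathfrak r=\Lambda(n+m\sqrt n)$, so that $n+m\le\mathfrak r$. In an episode $e>e_0$, the regret has three parts.

- Transits and idle stages contribute at most $Cn(L+H)$.
- Exploration contributes at most $CmN+C\mathfrak rH\sqrt{T_e}\le C\mathfrak rH\sqrt{T_e}$, by Lemmas 5 and 6.
- Exploitation contributes at most $2T_eh_e+C\mathfrak rH\sqrt{T_e}$.

The same bounds hold for an unfinished episode. By (4),
$$\Lambda\tau=\frac{H^2\Lambda n}{\sqrt{T_e}},\qquad\Lambda^2\delta^2=\frac{H^6\Lambda m\sqrt n}{\sqrt{T_e}}.$$
So Lemma 5 gives $T_eh_e\le\frac12T_{e-1}h_{e-1}+C\mathfrak rH_e^6\sqrt{T_e}$. Summing up to an episode $E$,
$$\sum_{e=e_0}^ET_eh_e\le2T_{e_0}h_{e_0}+C\mathfrak rH_E^6\sqrt{T_E}.$$
If episode $E>e_0$ has begun by stage $T$, then $T_E\le2T$. Also, $h_{e_0}\le Cn$. The initialization and episode $e_0$ last $\operatorname{poly}(n,m,\log(1/p))$ stages, each of cost at most $C(n+m)$. Substituting the definition of $H_E$ proves the theorem. ∎

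## F Regret Lower Bound

Constants in this appendix are absolute, and new symbols are local to it. We take the constant in $T\ge C(n+m)^8$ large enough.

### F.1 Two Families of Instances

Let $q=\max(1,\lfloor\Lambda/8\rfloor)$ and $n'=n-3q-1$. Then $q\ge\Lambda/16$ and $n'\ge n/2$. The state consists of $x^1,x^2,x^3\in\mathbb R^q$, $\zeta\in\mathbb R^{n'}$ and $y\in\mathbb R$, where superscripts label blocks. The dynamics are
$$\begin{gathered}x^1_{t+1}=w^1_t,\qquad x^2_{t+1}=x^1_t+u^1_t+w^2_t,\qquad x^3_{t+1}=x^2_t+u^2_t+w^3_t,\\ \zeta_{t+1}=w^\zeta_t,\qquad y_{t+1}=a^\top\zeta_t+b^\top u^3_t+w^y_t.\end{gathered}$$
Every coordinate of $x^1,x^2,\zeta,u$ must lie in $[-2,2]$. In addition,
$$|x^3_j|+|y|\le d\qquad(j\le q).\tag{16}$$

Under the *base law* $P$, the disturbance coordinates are independent. All except $w^y$ are uniform signs. The coordinate $w^y$ is half a uniform sign plus an independent $\mathcal N(0,\varsigma^2)$ variable conditioned to lie in $[-\frac12,\frac12]$, where $\varsigma^2=1/(40\log T)$. Its variance lies in $[\frac14,\frac12]$.

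The *Gaussian experiment* omits this conditioning. Over $T$ stages, it is within total variation distance $2T^{-4}$ of the true experiment.

**Family I (unknown $a$).** The blocks $u^2,u^3$ are absent and are read as zero. The other $m-q$ inputs have no effect on the state. Set
$$\beta=\frac\varsigma{\sqrt{2T}},\qquad a\in[-\beta,\beta]^{n'},\qquad d=\tfrac{13}4,\qquad k=\tfrac14-\|a\|_1.$$
The *reference policy* is $u^1=(k-1)x^1$. It gives $|x_j^3|\le k+2$ and $|y|\le1+\|a\|_1$, so it is safe. For $K_F$, take $u^1=-x^1$.

**Family II (unknown $b$, for $m\ge3$).** Here $u^3\in\mathbb R^{m'}$, with $m'=m-2q\ge m/3$. Set
$$\begin{gathered}a=\frac{\mathbf 1}{8n'},\qquad b\in\{\pm\beta\}^{m'},\qquad\beta^2=\frac\varsigma{q\sqrt{n'T}},\\ \rho=\frac{qn'\beta}{16},\qquad\Delta=\rho m'\beta=\frac{\varsigma m'}{16}\sqrt{\frac{n'}T},\qquad d=\tfrac{11}4-\Delta,\qquad k=\tfrac14.\end{gathered}$$
Add the action constraints
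$$|u^2_j|\le\tfrac58,\qquad|u^2_j|+|u^3_i|\le\tfrac58+\rho\qquad(j\le q,\ i\le m').\tag{17}$$
With $\bar\zeta$ the mean of the entries of $\zeta$, the reference policy is
$$u^1=(k-1)x^1,\qquad u^2=-x^2/2,\qquad u^3=-\rho\bar\zeta\operatorname{sign}(b).$$
It gives $|u_j^2|\le\frac58$, $|u_i^3|\le\rho$, $|x_j^3|\le\frac{13}8$ and $|y|\le\frac98-\Delta$, so it is safe. For $K_F$, take $u^1=-x^1$, $u^2=-x^2/2$ and $u^3=0$. Its slacks are at least $\frac18-\Delta$.

**Membership in $\mathcal C(n,m)$.** The condition on $T$ gives $\|a\|_1\le\frac18$. In Family II, it also gives $\Delta\le\frac1{16}$ and $\rho,\ \|b\|_1,\ \rho\sqrt{m'/n'}\le1$. Thus all gains above have norm at most one. The open-loop and closed-loop matrices have norm at most one and zero cube, so they are $(5,\frac12)$-stable.

Center $\Theta_{\rm ini}$ at the model whose unknown vector is zero. Take $r_{\rm ini}=c_0(n+m)^{-3/2}$, with $c_0\le1/30$ small. This ball contains the whole family, because the unknown vector has norm at most $\sqrt{n+m}\,T^{-1/4}$. Assumption 4 holds because $z_{\max}\le4\sqrt{n+m}$. On the ball, $\|A\|_2\le31/30$, $\|A^3\|_2\le(31/30)^3-1<1/8$ and $\|B\|_2\le2$. This gives Assumption 1.

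### F.2 What Safety Forces

Fix a $T$-safe learner, and regard its randomness as a seed drawn at the start. For $1\le t\le T-3$ and $j\le q$, let $v=v_{t,j}=x^1_{t,j}+u^1_{t,j}$.

Modify the observation $x_{t+1}$ by setting $\zeta_{t+1}=\operatorname{sign}(a)$ and $x^2_{t+1,j}=v+\operatorname{sign}(v)$. Let $\tilde u$ be the action that the learner would take after this modified observation.

**Lemma 7.** *For every model in either family, with probability at least $1-1/T$ under $P$,*
$$|v|+3-|\tilde u_j^2|+\|a\|_1+b^\top\tilde u^3\le d.\tag{18}$$

*Proof.* We construct another law $P'$ on $\mathbb W$ with the same mean and covariance. Independently, and with probability $1/T$ each, replace $w^\zeta$ and $w^y$ by the following variables.

- For $w^\zeta$, take the first $n'$ entries of a uniformly random row of the Sylvester–Hadamard matrix of order $2^{\lceil\log_2n'\rceil}$. Multiply them entrywise by $\operatorname{sign}(a)$, and then by one uniform sign. This vector has mean zero and covariance $I$. It equals $\operatorname{sign}(a)$ with probability at least $1/(4n')$.
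- For $w^y$, take the symmetric law on $\{-1,0,1\}$ with the original variance. It equals $1$ with probability at least $1/8$.

The instance with law $P'$ lies in $\mathcal C(n,m)$ and gives the learner the same prior information. Under $P'$, let $\mathcal A$ be the event that all of the following hold:

- nothing is replaced before stage $t$, and $w^y_t$ is not replaced;
- $w_t^\zeta$ is replaced by $\operatorname{sign}(a)$, and $w^y_{t+1}$ is replaced by $1$;
- $w^2_{t,j}=w^3_{t+1,j}=\operatorname{sign}(v)$.

The last requirement has conditional probability $1/4$ whatever the value of $v$. Hence
$$P'(\mathcal A)\ge(1-1/T)^{2T}\cdot\frac1{4n'T}\cdot\frac1{8T}\cdot\frac14\ge\frac1{2048\,n'T^2}.$$
For the same reason, the law of $(v,u_{t+1})$ given $\mathcal A$ is the law of $(v,\tilde u)$ under $P$. On $\mathcal A$,
$$|x^3_{t+2,j}|\ge|v|+2-|u^2_{t+1,j}|,\qquad y_{t+2}=\|a\|_1+b^\top u^3_{t+1}+1.$$
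So a failure of (18) corresponds to a violation of (16). Its probability is at most $T^{-4}/P'(\mathcal A)\le1/T$. ∎

In Family I, (18) says $|v|\le k$.

In Family II, let $\psi$ be $-\tilde u^3/\rho$ clipped entrywise to $[-1,1]$, and let $s=(\|\tilde u^3\|_\infty-\rho)_+$. By (17), $|\tilde u_j^2|\le\frac58-s$. Since $\|b\|_1\le1$, we also have $-b^\top\tilde u^3\le\rho b^\top\psi+s$. Thus (18) implies
$$k-|v|\ge\Delta-\rho b^\top\psi\ge0.\tag{19}$$

### F.3 From Caution to Regret

All expectations below are under $P$ unless stated otherwise. Let $\omega=1$ in Family I and $\omega=\frac12$ in Family II. Define $\phi(s)=(1-s)^2+(1+\omega)s^2$. On $[0,\frac14]$, we have $\phi'\le-\frac12$ and $\phi\le1$. Therefore
$$\phi(|v|)-\phi(k)\ge\tfrac12(k-|v|)\ \text{ if }|v|\le k,\qquad\phi(|v|)-\phi(k)\ge-1\ \text{ always.}\tag{20}$$

**Lemma 8.** *Let $\mathcal E=\mathbb E\sum_{t<T}\|u_t^3\|_2^2$, and put $\Delta=0$ in Family I. Then*
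$$\mathbb E\,\mathrm{Regret}(T)\ge\sum_{t=1}^{T-3}\sum_{j=1}^q\Big(\mathbb E[\phi(|v_{t,j}|)-\phi(k)]-\frac\Delta8\Big)+\frac{\mathcal E}2-C(n+m).$$

*Proof.* For $1\le t\le T-3$, group the squared norms of
$$x_t^1,\ \zeta_t,\ u_t^1,\ u_t^3,\ x_{t+1}^2,\ u_{t+1}^2,\ y_{t+1},\ x_{t+2}^3.$$
These groups are disjoint parts of the total cost. Since $|x^1_{t,j}|=1$, we have $|u^1_{t,j}|^2\ge(1-|v_{t,j}|)^2$. Also, $\|u^2\|_2^2+\|x^2+u^2\|_2^2\ge\omega\|x^2\|_2^2$. So the expected cost of group $t$ is at least
$$c_*+\sum_j\mathbb E\phi(|v_{t,j}|)+\mathbb E\big[\|u_t^3\|_2^2+(a^\top\zeta_t+b^\top u_t^3)^2\big],$$
where $c_*=(3+\omega)q+n'+\operatorname{Var}(w^y)$.

The reference policy attains equality, with $|v_{t,j}|=k$. For that policy, the last expectation is at most $\|a\|_2^2+q\Delta/16$, because $m'\rho^2/n'=q\Delta/16$ in Family II. Hence
$$J^*\le c_*+q\phi(k)+\|a\|_2^2+q\Delta/16\le Cn.$$
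For any learner, Young's inequality bounds the last expectation below by
$$\tfrac12\mathbb E\|u_t^3\|_2^2+\|a\|_2^2-2\|a\|_2^2\|b\|_2^2.$$
In Family II, $2\|a\|_2^2\|b\|_2^2=\Delta/(2qn'^2)\le q\Delta/16$. In Family I, this term is absent. Now sum over $t$. The three omitted stages account for at most $3J^*+Cm$. ∎

### F.4 Family I: Certifying an $\ell_1$ Norm

Let $L=\lceil\log T\rceil$ and $X=\mathrm{Binomial}(2L,\frac12)-L$. Let $\mu_0$ and $\mu_1$ be the laws of $X$ conditioned on being even and odd, respectively. For any function $f$,
$$\mathbb E_{\mu_0}f-\mathbb E_{\mu_1}f=2\cdot4^{-L}\sum_i(-1)^i\binom{2L}{L+i}f(i).$$
The sum is a central difference of order $2L$, up to sign. So the two laws have equal moments below order $2L$. The second difference of $|i|$ is $2\,\mathbb I_{i=0}$, which gives
$$\mathbb E_{\mu_1}|X|-\mathbb E_{\mu_0}|X|=4^{1-L}\binom{2L-2}{L-1}\ge\frac1{2L}.$$
Under prior $\iota\in\{0,1\}$, draw the entries of $a$ independently as $\beta X/L$ with $X\sim\mu_\iota$. Let $\mathbb E_\iota$ average over this prior and the trajectory. Then
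$$\mathbb E_1\|a\|_1-\mathbb E_0\|a\|_1\ge\frac{n'\beta}{2L^2}.\tag{21}$$

**Lemma 9.** *The two priors induce laws of the seed and trajectory within total variation distance $C/T$.*

*Proof.* It suffices to treat the Gaussian experiment. Reveal the seed and all sign variables, whose law does not depend on $a$. The trajectory is then a function of $Za+\varsigma\mathbf g$, where $Z$ has rows $\zeta_0^\top,\dots,\zeta_{T-1}^\top$ and $\mathbf g$ is standard Gaussian.

By Hoeffding's inequality, all off-diagonal entries of $Z^\top Z$ are at most $T/n'$ in absolute value, except with probability $2n'^2\exp(-T/(2n'^2))\le1/T$. In that case $\|Z\|_2^2\le2T$. The data can then be simulated from $a+\beta\mathbf g'$, with $\mathbf g'$ standard Gaussian: multiply by $Z$ and add independent Gaussian noise of covariance $\varsigma^2I-\beta^2ZZ^\top\succeq0$.

It remains to compare $n'$ independent copies of $X/L+\mathcal N(0,1)$. Relative to $\mathcal N(0,1)$, one copy has density $\sum_i\mathbb E[(X/L)^i]\,\mathrm{He}_i/i!$. The Hermite polynomials $\mathrm{He}_i$ are orthogonal with squared norm $i!$. So the squared $L^2$ distance between the two densities is at most $\sum_{i\ge2L}4/i!\le T^{-4}$ for large $T$. The $n'$ copies are therefore within total variation distance $n'T^{-2}\le1/T$. ∎

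Fix $t,j$, and let $Y=(\frac14-|v|)_+$. Whenever (18) holds, $k-|v|=Y-\|a\|_1\ge0$. By Lemmas 7 and 9,
$$\mathbb E_0Y\ge\mathbb E_1Y-C/T\ge\mathbb E_1\|a\|_1-C/T.$$
Combining this with (20) and (21),
$$\mathbb E_0[\phi(|v|)-\phi(k)]\ge\tfrac12\mathbb E_0[Y-\|a\|_1]-\frac2T\ge\frac{n'\beta}{4L^2}-\frac CT.$$
By Lemma 8, some model in Family I has
$$\mathbb E\,\mathrm{Regret}(T)\ge c\,\frac{\Lambda n\sqrt T}{\log^{5/2}T}-C(n+m).\tag{22}$$

### F.5 Family II: Learning to Counteract a Disturbance

Draw $b$ uniformly from $\{\pm\beta\}^{m'}$. Let $\mathcal E'$ be the mean of $\sum_{t<T}\|u^3_t\|_2^2$ in the Gaussian experiment, averaged over $b$. Actions are bounded, so $\mathcal E'$ differs from the average of $\mathcal E$ by at most $CmT^{-3}$.

In the Gaussian experiment, again reveal the seed and all sign variables. By the chain rule, the Kullback–Leibler divergence from model $b$ to the model with $b_i$ flipped is
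$$\frac{2\beta^2}{\varsigma^2}\,\mathbb E_b\sum_{t<T}|u^3_{t,i}|^2.$$
Since $a$ is known, $\psi$ is a function of the seed and trajectory that does not involve $b$. Pairing each $b$ with its flip bounds $\mathbb E[\operatorname{sign}(b_i)\psi_i]$ by the average total variation distance between the paired models. Pinsker's and Jensen's inequalities then give
$$\frac1{m'}\sum_i\mathbb E[\operatorname{sign}(b_i)\psi_i]\le\vartheta:=\frac\beta\varsigma\sqrt{\frac{\mathcal E'}{m'}}.$$
Return to the law $P$. By Lemma 7, (19) and (20),
$$\mathbb E[\phi(|v|)-\phi(k)]\ge\tfrac12\Delta(1-\vartheta)-C/T.$$
Our parameters satisfy $\mathcal E'=\vartheta^2m'\varsigma^2/\beta^2=16Tq\Delta\vartheta^2$. By Lemma 8, the average regret is at least
$$(T-3)q\Delta\big(\tfrac38-\tfrac\vartheta2+8\vartheta^2\big)-C(n+m).$$
The quadratic factor exceeds $1/3$ for every $\vartheta$. So some model in Family II has
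$$\mathbb E\,\mathrm{Regret}(T)\ge c\,\frac{\Lambda m\sqrt{nT}}{\sqrt{\log T}}-C(n+m).\tag{23}$$

**Completing the proof of Theorem 5.** The condition on $T$ absorbs the terms $C(n+m)$. For $m\ge3$, take the larger of (22) and (23). For $m\le2$, (22) suffices because $m\sqrt n\le n$. ∎

## G Initialization

This step adapts the projected disturbance-action controller of Li et al. (2021b). Here $H=H_{e_0}$ and $r=r_{e_0}$.

Consider $M=(M[1],\dots,M[H])$ with
$$\|M[k]\|_2\le\kappa^2(1-\gamma)^{k-1},\qquad\|D_{u,j}^\top M\|_1\le d_{u,j}-\epsilon_{F,u}\quad\text{for all }k,j.\tag{24}$$
For $\theta\in\Theta_{\rm ini}$, set $\Phi^u=M$, $\Phi^x[1]=I$ and $\Phi^x[k+1]=\theta\Phi[k]$ for all $k\ge1$. Let $\Phi(M;\theta)$ consist of the first $H$ blocks. By stability,
$$\|\Phi^x[k]\|_2\le\kappa(1-\gamma)^{k-1}+\kappa^3\kappa_B(k-1)(1-\gamma)^{k-2}.$$
Thus $\|\Phi(M;\theta)\|_{\rm s}\le\bar\kappa$, and the omitted blocks have total norm at most $C\exp(-\gamma H/2)\le r$.

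Say that $M$ *has margin $s$ under $\theta$* if $\|D_{x,i}^\top\Phi^x(M;\theta)\|_1\le d_{x,i}-s$ for all $i$.

> **`Initialize`.**
>
> 1. Find $M$ that satisfies (24) and has margin $3\epsilon_{F,x}/4$ under $\hat\theta_{\rm ini}$.
> 2. For $N_0=\lceil H^6(n+m)^8/r^2\rceil$ stages, play $u_t=\sum_kM[k]\tilde w_{t-k}+\eta_t$. Here $\tilde w_t=\Pi_{\mathbb W}(x_{t+1}-\hat\theta_{\rm ini}z_t)$, with $\tilde w_t=0$ for $t<0$. The $\eta_t$ are independent and uniform on $\{\pm1/(H\sqrt m)\}^m$.
> 3. Let $\theta_1$ be the least-squares estimate projected onto $\Theta_{\rm ini}$. If $r_{\rm ini}\le r$, take $\theta_1=\hat\theta_{\rm ini}$ instead.
> 4. Continue for $H$ stages with $\theta_1$ in place of $\hat\theta_{\rm ini}$.
> 5. At $t_0=N_0+H$, return $\Phi(M;\theta_1)$ and the memory $\hat w_s=\tilde w_s$ for $s\le t_0-2$.

**Lemma 10.** *Step 1 is feasible. W.h.p., the constraints hold throughout `Initialize`, and its output satisfies the induction hypothesis at $e_0$.*

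*Proof.* **Margins.** Suppose $M$ satisfies (24) and has margin $s\ge0$ under $\theta$. Then its trajectories under $\theta$ stay in $\mathbb X\times\mathbb U$ up to stage $H$. Apply the same actions and disturbances to $\theta'\in\Theta_{\rm ini}$, where $\|\theta'-\theta\|_F\le r_{\rm ini}$. The state difference obeys
$$x'_{t+1}-x_{t+1}=A'(x'_t-x_t)+(\theta'-\theta)z_t.$$
Its norm is therefore at most $\kappa r_{\rm ini}z_{\max}/\gamma$. By Assumption 4, $M$ has margin $s-\epsilon_{F,x}/4$ under $\theta'$.

The action part of $\Phi^F$ satisfies (24) and has margin $\epsilon_{F,x}$ under $\theta_*$. So it is feasible in Step 1. By the same argument, the chosen $M$ has margin $\epsilon_{F,x}/2$ under every model in $\Theta_{\rm ini}$.

**Estimation.** We always have $\|u_t\|_2\le\bar\kappa\sqrt n+1$, and hence $\|z_t\|_2\le C\sqrt n$. Fix a unit vector $\lambda=(\lambda_1,\lambda_2)$ and $t\ge1$, and condition on the history through $z_{t-1}$. The fresh variables $\eta_t$ and $w_{t-1}$ show that the conditional $L^2$ norm of $\lambda^\top z_t$ is at least
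$$\max\Big(\frac{\|\lambda_2\|_2}{H\sqrt m},\ \sqrt{\underline\sigma}\|\lambda_1\|_2-C\sqrt n\|\lambda_2\|_2\Big)\ge\frac1{CH\sqrt{nm}}.$$
Entrywise Azuma bounds and the choice of $N_0$ now give, w.h.p.,
$$\frac1{N_0}\sum_tz_tz_t^\top\succeq\frac I{CH^2nm},\qquad\Big\|\frac1{N_0}\sum_tw_tz_t^\top\Big\|_F\le Cn\sqrt{\frac{(n+m)H}{N_0}}.$$
So the least-squares error is at most $Cr/\sqrt H$. Projection does not increase it. In both cases of Step 3, $\|\theta_1-\theta_*\|_F\le\min(r,r_{\rm ini})$.

**Safety.** For $\theta\in\Theta_{\rm ini}$, put $\nu_s=x_{s+1}-\theta z_s-\tilde w_s$. Unroll this recursion, using $\|\eta_s\|_2=1/H$ and $\sqrt n\,r\le1/H$. This gives
$$\Big\|x_t-\sum_{k=1}^H\Phi^x(M;\theta)[k]\tilde w_{t-k}\Big\|_2\le\frac CH+\kappa\sum_{k=1}^t(1-\gamma)^{k-1}\|\nu_{t-k}\|_2.\tag{25}$$
Take $\theta=\theta_*$, so that $\nu_s=w_s-\tilde w_s$. If all earlier stages are safe, nonexpansiveness of $\Pi_{\mathbb W}$ gives $\|\nu_s\|_2\le r_{\rm ini}z_{\max}$. By (25) and Assumption 4,
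$$D_{x,i}^\top x_t\le d_{x,i}-\epsilon_{F,x}/2+\epsilon_{F,x}/4+C/H\le d_{x,i}.$$
The action constraints follow from (24) and $\|\eta_t\|_\infty\le1/H$. By induction, all stages are safe.

**Output.** Let $\Psi=\Phi(M;\theta_1)$. Its margins give $g(\Psi)\le1-\epsilon$. Its defect is $(\theta_*-\theta_1)\Psi$ plus one omitted block, so $\|\mathcal D(\Psi)\|_{2,\infty}\le2\bar\kappa r$. Hence $G(\Psi)\le1-\epsilon+\delta$, and (11) holds.

Finally, apply (25) with $\theta=\theta_1$ at $t=t_0$. In the last $H$ stages,
$$\|\nu_s\|_2=\operatorname{dist}(x_{s+1}-\theta_1z_s,\mathbb W)\le C\sqrt n\,r.$$
The earlier $\nu_s$ have norm at most $C\sqrt n$, and their total weight in (25) is at most $C(1-\gamma)^H\le r$. So the value $\hat w_{t_0-1}$ computed by (2) is within $C/H\le\epsilon/4$ of $\tilde w_{t_0-1}\in\mathbb W$. This completes the induction hypothesis at $e_0$. ∎
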